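\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\uf}{\mathrm{uf}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Star}{Star}

\begin{document}

\title{Deterministic tensor completion in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
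\keywords{tensor completion, hypergraph expander, tensor train, max-norm}

\begin{abstract}
We show that low-rank tensors can be completed efficiently from a fixed set of entries whose size is linear in the dimension $n$. For the expander-walk pattern of Harris and Zhu, we give a polynomial-time estimator that improves on their error bound and whose rate is optimal among all estimators. We then prove that any set of entries permitting stable completion, by an algorithm of any running time, can be converted into one permitting completion in nearly linear time. The conversion enlarges the set by a factor that is independent of $n$ and polynomial in the other parameters. Consequently, a single set of $n\cdot\poly(r,t,1/\eps)$ entries suffices to recover every bounded order-$t$ tensor of CP or tensor-train rank $r$ to accuracy $\eps$, in time $\tilde O(n)\cdot\poly(r,t,1/\eps)$. No incoherence or condition number is assumed, and the observations may contain adversarial errors. The set is explicit apart from a short list that does not depend on $n$. We also give fully explicit sets with quasi-polynomial dependence on $t$.
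\end{abstract}

\maketitle

\section{Introduction}

\subsection{Tensor completion and its computational barrier}

In tensor completion, one sees a few entries of a low-rank array $T\in\bigotimes_{i=1}^t\R^n$ and must estimate the rest. A tensor of canonical polyadic (CP) rank $r$ has about $nrt$ parameters. If its entries are bounded, a number of uniformly random entries linear in $n$ determines it approximately \cite{GPY}. Efficient algorithms that tolerate noise use about $n^{t/2}$ such entries, and Barak and Moitra \cite{BM} gave evidence from random constraint satisfaction that this is unavoidable.

More is possible when the entries can be chosen. Nearly linear sample sizes have been reached in polynomial time by adaptive sampling \cite{KS}, by observing a core together with some fibers \cite{Zhang}, and recently by the wedge sampling of Luo, Ma, Stephan and Zhu \cite{LMSZ}. These results treat one tensor at a time. The entries are drawn at random after the tensor is fixed, or are assumed to meet it in full-rank position, and the guarantees depend on incoherence or conditioning.

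Deterministic completion asks for one set of entries that works for every tensor in a class. For matrices, Heiman, Schechtman and Shraibman \cite{HSS} showed that the edges of an expander form such a set, with recovery by a semidefinite program. Harris and Zhu \cite{HZ} proved that expander walks do the same for tensors, using $O(n)$ entries when the rank, order and accuracy are fixed. Their estimator minimizes the max-quasinorm. Harris, L\'opez, Read and Zhu \cite{HLRZ} improved the rank dependence by minimizing an atomic norm.

Two problems remain. First, neither estimator is known to be efficiently computable. Harris and Zhu left this open, and asked how the success of their heuristic can be reconciled with the hardness conjectured in \cite{BM}. Second, both sample bounds grow at least exponentially with $t$. This paper addresses both problems.

\subsection{Expanders and mixing}

Let $G$ be a $d$-regular multigraph on $[n]$ with second eigenvalue $\lambda$ in absolute value. We call $G$ a \textbf{$\rho$-expander} if $\lambda/d\le\rho$, where $0<\rho\le1$. For functions $f,g$ with values in a Euclidean space, the expander mixing lemma reads
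\begin{equation}\label{eq:eml}
\big|\E_{(x,y)}\langle f(x),g(y)\rangle-\langle\E f,\E g\rangle\big|\le\rho\,\|f\|_2\|g\|_2 .
\end{equation}
Here $(x,y)$ is a uniformly random directed edge and $\|f\|_2^2=\E|f|^2$. This follows from the scalar case by summing over coordinates and applying Cauchy--Schwarz.

The \textbf{walk hypergraph} of $G$ is the list $E$ of its $nd^{t-1}$ walks $(x_1,\dots,x_t)$. We write $\|\cdot\|_E$ for the root mean square over $E$, and $\|\cdot\|_2$ for that over all entries. Given observations $Z$ with $\|Z-T\|_E\le\delta$, the bound of \cite{HZ} is
\begin{equation}\label{eq:HZ}
\|\hat T-T\|_2^2\le4\delta^2+2^t(2t-3)K_G^{t-1}\rho\,\|T\|_{\max}^2 ,
\end{equation}
where $K_G$ is Grothendieck's constant. The max-quasinorm $\|T\|_{\max}$ is the least value of $\prod_i\|U^{(i)}\|_{2,\infty}$ over all representations $T(x)=\sum_l\prod_iU^{(i)}_{x_i,l}$, where $\|U\|_{2,\infty}$ is the largest Euclidean norm of a row. For matrices it is the usual max-norm.

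\subsection{Main results}

Let $T^{\langle j\rangle}$ be the unfolding of $T$ with rows $(x_1,\dots,x_j)$ and columns $(x_{j+1},\dots,x_t)$. The \textbf{tensor-train (TT) rank} of $T$ is the largest rank of these matrices, so it is at most the CP rank. It is at most $R$ exactly when $T$ is a \textbf{tensor train} of bond dimension $R$, that is, $T(x)=B_1(x_1)\cdots B_t(x_t)$ for matrices with at most $R$ rows and columns \cite{Os}. All our algorithms return their estimate in this form. Define
\[
\|T\|_{\uf}=\max_{1\le j<t}\|T^{\langle j\rangle}\|_{\max},
\qquad
\cB_M=\{T:\ |T|_\infty\le1,\ \|T\|_{\uf}\le M\}.
\]
By Lemma \ref{lem:norm}, $\|T\|_{\uf}\le\|T\|_{\max}$, and $\|T\|_{\uf}\le\sqrt r\,|T|_\infty$ if the CP or TT rank is at most $r$. Throughout, $t\ge2$, $M\ge1$ and $0<\eps\le1$.

Our first result concerns the same entries that are observed in \cite{HZ}.

\begin{theorem}\label{thm:walk}
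Let $E$ be the walk hypergraph of a $\rho$-expander. There is an estimator $Z\mapsto\hat T$, computed by $t-1$ semidefinite programs of size $\poly(|E|)$, such that for every $Z\in\R^E$ and every tensor $T$,
\begin{equation}\label{eq:walk}
\|\hat T-T\|_2^2\le\|Z-T\|_E^2+2(t-1)\rho\,\|T\|_{\uf}^2 .
\end{equation}
\end{theorem}

The estimator needs no bound on the rank, the norm or the noise. It improves both terms of \eqref{eq:HZ}, and no estimator can do essentially better. For the first term, take $Z=0$ and the constant tensors $\pm\delta$. For the second we have the following.

\begin{prop}\label{prop:sharp}
Let $q\ge\max\{t,3\}$ be an integer and $\rho=1/(q-1)$. There are arbitrarily large $\rho$-expanders of bounded degree, each with a tensor $T\ne0$ that vanishes on its walk hypergraph and satisfies $\|T\|_2^2\ge\frac1{36}(t-1)\rho\|T\|_{\uf}^2$. Every estimator has at least this mean squared error on $T$ or on $-T$.
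\end{prop}

With a polynomially smaller $\rho$, the power method can replace the semidefinite programs.

\begin{theorem}\label{thm:fast}
Let $E$ be the walk hypergraph of a $\rho$-expander with $\rho\le\big(\eps^2/(40tM^2)\big)^3$. Given $Z\in\R^E$, one can compute in time $\tilde O(|E|)\poly(t,M,1/\eps)$ a tensor train $\hat T$ of bond dimension $O(t^2M^2/\eps^2)$ such that
\[
\|\hat T-T\|_2\le\|Z-T\|_E+\eps\qquad\text{for every }T\in\cB_M .
\]
\end{theorem}

The number of walks is exponential in $t$. Our main theorem uses only walks on three vertices, and it can start from any sampling pattern.

\begin{definition}\label{def:stable}
A \textbf{slice} of $T$ is obtained by freezing its first $j$ or its last $j$ indices, where $0\le j\le t$. We regard it as an order-$t$ tensor that is constant in the frozen positions. A \textbf{slice average} is a sum $\sum_ic_iS_i$ with $\sum_i|c_i|\le1$, where the $S_i$ are slices with the same frozen positions. For $K\ge1$, a list $P$ in $[n]^t$ is \textbf{$(K,\eta)$-stable} for $T$ if every slice average $S$ of $T$ satisfies
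\[
\|S\|_2^2\le K^2\|S\|_P^2+\eta .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $P$ be a list of $N$ points in $[n]^t$, where $n$ divides $N$, and let $K\ge1$. One can deterministically construct a list $P^+$ of $N\poly(t,K,M,1/\eps)$ points with the following property. Given $Z\in\R^{P^+}$, one can compute in time $\tilde O(N)\poly(t,K,M,1/\eps)$ a tensor train $\hat T$ such that
\begin{equation}\label{eq:main}
\|\hat T-T\|_2\le6K^2t\,\|Z-T\|_{P^+}+5Kt\sqrt\kappa+\eps
\end{equation}
for every $T\in\cB_M$ for which $P$ is $(K,\eta)$-stable. Here $\kappa=\min\{M\sqrt\eta,\ r\eta\}$ and $r$ is the TT rank of $T$.
\end{theorem}

For low-rank tensors, stability is necessary for noise-tolerant completion by any method. Theorem \ref{thm:main} therefore turns information-theoretic guarantees into algorithms.

\begin{corollary}\label{cor:nogap}
Let $\mathcal C$ be the class of tensors with $|T|_\infty\le1$ and CP rank at most $r$, or the corresponding class for TT rank. Let $K\ge1$ and $0<\zeta\le1$. Suppose that a list $P$ and an arbitrary map $\mathcal R$ satisfy
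\[
\|\mathcal R(Z,\delta)-T\|_2\le K\delta+\zeta\qquad\text{whenever }T\in\mathcal C\text{ and }\|Z-T\|_P\le\delta .
\]
Then one can construct from $P$ a list $P^+$ of $(|P|+n)\poly(r,t,K,1/\zeta)$ points from which every $T\in\mathcal C$ is completed, in time $\tilde O(|P|+n)\poly(r,t,K,1/\zeta)$, with
\[
\|\hat T-T\|_2\le100K^2t\,\|Z-T\|_{P^+}+60Kt\sqrt r\,\zeta .
\]
\end{corollary}

So the gap between $n$ and $n^{t/2}$ comes from the way the entries are sampled. When they can be chosen, efficiency costs a factor independent of $n$, even if one choice must serve all tensors.

Several ingredients of the proofs come from earlier work. Treating a walk one expander step at a time is the ``splittability'' of \cite{AJT,JST}. In particular, Jeronimo, Srivastava and Tulsiani \cite{JST} prove an algorithmic regularity lemma on walks against rank-one tests, in time nearly linear for fixed order and accuracy but at least exponential in those parameters. Our loss function replaces an empirical norm by the full norm, as in \cite{KLT}.

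Combining prefixes with suffixes is standard in learning weighted automata \cite{BBBKV,HKZ}, in its exact derandomization \cite{FS}, and in TT cross approximation \cite{OT,Qin}. The error bounds in \cite{HKZ,Qin} depend on the conditioning of the sampled blocks, whereas ours do not. Passing from a one-sided hypothesis to a two-sided conclusion through local consistency follows an idea of Cheng and Hoza \cite{CH}; see also \cite{PRZ}. The main new step is the semidefinite program \eqref{eq:sdp}. It learns inner products in which all $t$ transition maps have norm at most one, so that errors add instead of multiplying.

\subsection{Sample complexity}

For bounded tensors of rank $r$, fixed $t$, and root mean square error $\eps$, the bound in \cite{HLRZ} is $O(nr^{2(t-1)(3t-5)}\eps^{-4(t-1)})$ entries. With $\rho=O(d^{-1/2})$, Theorem \ref{thm:walk} lowers the exponent of $r$ to $2(t-1)$. Theorem \ref{thm:main} makes all exponents absolute constants.

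\begin{theorem}\label{thm:sample}
For each class below there is a list $E$ such that, for every $T$ in the class and every $Z\in\R^E$, one can compute $\hat T$ with
\[
\|\hat T-T\|_2\le6t\,\|Z-T\|_E+\eps
\]
in time $\tilde O(|E|)\poly(t,M,1/\eps)$.
\begin{enumerate}
\item For $|T|_\infty\le1$ and CP or TT rank at most $r=M^2$, we can take
\[
|E|\le n\,(rt/\eps)^{O(1)} .
\]
The list is constructed deterministically from an auxiliary list $\Gamma$ of size $(rt/\eps)^{O(1)}$ that does not depend on $n$. With probability at least $0.99$, a random $\Gamma$ works for all $n$ and all $T$ at once. A suitable $\Gamma$ can also be found by a finite search.
\item For the class $\cB_M$, which contains the first class, there is a fully explicit list with $|E|\le n\,(Mt/\eps)^{O(\log t)}$.
\item For $|T|_\infty\le1$ and $\|T\|_{\max}\le M$, there is a fully explicit list with $|E|\le n\,L^{O((\log\log L)^2)}$, where $L=16Mt/\eps$.
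\end{enumerate}
\end{theorem}

We do not make part (1) fully explicit. A read-once branching program of width $r$ on $t$ bits computes a $0/1$ tensor with $n=2$ and TT rank at most $r$. Thus $E$ must contain an accepted input of every such program that accepts with probability above $\eps^2$. Constructing such hitting sets of polynomial size is a long-standing problem in derandomization.

\subsection{Computational complexity}

We count arithmetic operations on real numbers and treat eigendecompositions of small matrices as polynomial-time primitives. Solving each program in Theorem \ref{thm:walk} to within distance $\gamma$ takes deterministic polynomial time and adds at most $t\gamma$ to $\|\hat T-T\|_2$.

The nearly linear running times use randomness only for the starting vectors of the power method. Failure probability $\beta$ costs a factor $O(\log(2/\beta))$, and on success the stated bounds hold for all $T$ simultaneously. Trying every coordinate vector instead gives deterministic algorithms whose time is nearly quadratic in the number of observations.

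\subsection{Organization of the paper}

Section \ref{sec:construction} defines the sampling patterns, and Section \ref{sec:mixing} proves their mixing properties. Section \ref{sec:complexity} studies the norm $\|\cdot\|_{\uf}$ and stable lists. The completion algorithms are analyzed in Section \ref{sec:completion} and made fast in Section \ref{sec:fast}. Section \ref{sec:discussion} discusses limitations. Proposition \ref{prop:sharp} is proved in the appendix.

\subsection{Notation}

A list is a finite multiset, and averages over it count multiplicity. The space $L^2(X)$ carries the uniform probability measure unless another is named. We write $|\cdot|$ for the norm of a Euclidean space and $|T|_\infty$ for the largest absolute entry. For linear maps, $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_*$ are the operator, Hilbert--Schmidt and nuclear norms. For $p\in[n]^t$, the symbols $p_{<j}$, $p_{\ge j}$ and so on denote its prefixes and suffixes. The notation $\tilde O(N)$ hides powers of $\log N$.

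\section{Construction of the sampling hypergraphs}\label{sec:construction}

Strongly explicit expanders of constant degree exist on every number of vertices \cite{Alon}. Taking powers gives, for every $N$ and $\rho$, a $d$-regular $\rho$-expander on $[N]$, where $d\le(2/\rho)^{O(1)}$ depends only on $\rho$. It can be constructed in time $\tilde O(Nd)$. We use these graphs below.

\subsection{Stars and doubling}

The next two constructions supply stable lists. They are forms of the generators of Nisan and Zuckerman \cite{NZ} and of Impagliazzo, Nisan and Wigderson \cite{INW}.

\begin{definition}[star list]
Let $G$ be a $d$-regular $\rho$-expander on $[n]$, and let $u[g]$ be the $g$-th neighbor of $u$. For a list $\Gamma$ in $[d]^t$, the list $\Star(G,\Gamma)$ consists of the $n|\Gamma|$ points $(u[g_1],\dots,u[g_t])$ with $u\in[n]$ and $g\in\Gamma$.
\end{definition}

\begin{definition}[doubling list]
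Let $D_0=[n]$. Given $D_\ell$, place a $d$-regular $\rho$-expander on its members, and let $D_{\ell+1}$ consist of the concatenations $(x,y)$ along the directed edges. The doubling list is $D_{\lceil\log_2t\rceil}$ restricted to its first $t$ coordinates. It has $nd^{\lceil\log_2t\rceil}$ points.
\end{definition}

\subsection{Splicing}

\begin{definition}[spliced list]\label{def:splice}
Let $P=(p^1,\dots,p^N)$, where $n$ divides $N$, and let $\iota:[N]\to[n]$ be reduction modulo $n$. For $1\le j\le t$, define $h_j,c_j:[N]^3\to[n]^t$ by
\[
h_j(s,s',s'')=\big(p^s_{<j},\,p^{s''}_{\ge j}\big),\qquad
c_j(s,s',s'')=\big(p^s_{<j},\,\iota(s'),\,p^{s''}_{>j}\big).
\]
Fix a $d$-regular $\rho$-expander on $[N]$. The list $P^+$ consists of the images of all its walks $(s,s',s'')$ under these $2t$ maps. Thus $|P^+|=2tNd^2$.
\end{definition}

\section{Expander mixing}\label{sec:mixing}

Call a list $E$ in $X\times Y$ \textbf{$\rho$-mixing} if its marginals are uniform and \eqref{eq:eml} holds for $(x,y)$ drawn from $E$. If $G$ is a $\rho$-expander on $[n]$ and $Y'$ is any finite set, then
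\begin{equation}\label{eq:blow}
\{(x,(u,y')):\ (x,u)\text{ is a directed edge of }G,\ y'\in Y'\}
\end{equation}
is $\rho$-mixing. To see this, apply \eqref{eq:eml} to $u\mapsto\E_{y'}g(u,y')$, which has the same mean as $g$ and no larger norm.

Let $\cH$ be a Euclidean space. A \textbf{factorization} of $F:X\times Y\to\cH$ is an identity $F(x,y)=A(x)b(y)$, with linear maps $A(x):\R^m\to\cH$ and vectors $b(y)\in\R^m$. Set
\[
\mu(F)=\min_{F=Ab}\ \max_x\|A(x)\|_{\HS}\ \max_y|b(y)| .
\]
For $\cH=\R$ this is the matrix max-norm.

\begin{lemma}\label{lem:square}
If $E$ is $\rho$-mixing and $F=Ab$, then
\[
\big|\|F\|_E^2-\|F\|_2^2\big|\le\rho\,\big(\E\|A\|_{\HS}^4\big)^{1/2}\big(\E|b|^4\big)^{1/2}.
\]
In particular, the left side is at most $\rho\,\mu(F)^2$.
\end{lemma}

\begin{proof}
We have $|F(x,y)|^2=\langle A(x)^*A(x),\,b(y)b(y)^*\rangle_{\HS}$. Apply \eqref{eq:eml}, using $\|A^*A\|_{\HS}\le\|A\|_{\HS}^2$ and $\|bb^*\|_{\HS}=|b|^2$.
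\end{proof}

Deleting or repeating rows and columns of a matrix does not increase its max-norm or its rank. Also, the trivial unfoldings $T^{\langle0\rangle}$ and $T^{\langle t\rangle}$ have max-norm $|T|_\infty\le\|T\|_{\uf}$. We use these facts freely.

\begin{lemma}\label{lem:lists}
Let $P$ be $\Star(G,[d]^t)$ or the doubling list. If $\|S\|_{\uf}\le M$, then
\[
\big|\|S\|_P^2-\|S\|_2^2\big|\le2t\rho M^2 .
\]
\end{lemma}

\begin{proof}
For the star, replace $x_1,\dots,x_{t-1}$ one at a time by independent uniform indices. At step $j$, fix the indices $x_{<j}$ already replaced. The pair $(x_j,(u,g_{>j}))$ ranges over a list of the form \eqref{eq:blow}, and as a function of this pair $S$ has max-norm at most $M$. By Lemma \ref{lem:square}, the mean of $S^2$ changes by at most $\rho M^2$. After $t-1$ steps the distribution is uniform.

For doubling, add modes in which $S$ is constant so that the order is a power of two. Let $e_\ell$ be the largest error of $D_\ell$ over tensors of order $2^\ell$ whose unfoldings all have max-norm at most $M$. Then $e_0=0$. Replacing $D_{\ell+1}$ by $D_\ell\times D_\ell$ costs at most $\rho M^2$. Making each half uniform, with the other half fixed, costs at most $e_\ell$. Hence $e_\ell\le(2^\ell-1)\rho M^2$.
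\end{proof}

\section{Tensor complexity}\label{sec:complexity}

\subsection{The unfolding norm}

\begin{lemma}\label{lem:norm}
Let $T$ be a tensor of order $t$.
\begin{enumerate}
\item $\|T\|_{\uf}\le\|T\|_{\max}$.
\item If $T$ has TT rank at most $r$, then $\|T\|_{\uf}\le\sqrt r\,|T|_\infty$.
\item Passing to a slice average does not increase $|T|_\infty$, $\|T\|_{\uf}$, the CP rank or the TT rank.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), $T(x)$ is the inner product of two vectors: the entrywise product of the rows $U^{(i)}_{x_i}$ over $i\le j$, and the same product over $i>j$. The Euclidean norm of an entrywise product is at most the product of the norms. Part (2) is the inequality $\|A\|_{\max}\le\sqrt{\operatorname{rank}A}\,|A|_\infty$ for matrices \cite{LMSS}.

In (3), the two norms do not increase on slices, and they are convex. Averaging frozen factors in a CP decomposition only changes the coefficient of each term. For the TT rank, suppose the first $j$ indices are frozen. An unfolding of the slice average at $j'\le j$ has rank at most one. At $j'>j$, its rows are combinations of rows of $T^{\langle j'\rangle}$. The other case is symmetric.
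\end{proof}

\subsection{Stable lists}

Stability is a condition on scalar functions. The next lemma extends it to operators, with a loss that does not depend on their dimension.

\begin{lemma}\label{lem:transfer}
Let $P=(p^1,\dots,p^N)$ be $(K,\eta)$-stable for $T\in\cB_M$, and let $\kappa$ be as in Theorem \ref{thm:main}. Split the positions into a prefix and a suffix, either possibly empty. Write $T(x,y)$, where $x$ denotes either part and $y$ the other, and let $x^s$ be the $x$-part of $p^s$. Let $\pi$ be any probability measure on the values of $y$.
\begin{enumerate}
\item For every linear map $O$ from $L^2(\pi)$ to a Euclidean space,
\[
\E_x|O\,T(x,\cdot)|^2\le K^2\,\E_s|O\,T(x^s,\cdot)|^2+\|O\|^2\kappa .
\]
\item There is a linear map $\Lambda$ from $L^2([N])$ to the $L^2$ space of functions of $x$ such that $\|\Lambda\|\le K$ and
\[
\E_{y\sim\pi}\big\|\Lambda\big(T(x^s,y)\big)_{s\in[N]}-T(\cdot,y)\big\|_2^2\le\kappa .
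\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $g\in L^2(\pi)$, put $(Bg)(x)=\E_{y\sim\pi}g(y)T(x,y)$ and $(B_Pg)(s)=(Bg)(x^s)$. If $g$ is a unit vector, then $\E_\pi|g|\le1$, so $Bg$ is a slice average. Therefore
\[
B^*B-K^2B_P^*B_P\preceq\eta I .
\]
The left side is also at most $B^*B$. By the min-max principle, its $i$-th largest eigenvalue is at most $\min\{\eta,\sigma_i^2\}$, where $\sigma_i$ are the singular values of $B$. At most $r$ of these are nonzero. A max-norm factorization writes $B$ as a product of two maps of Hilbert--Schmidt norm at most $\sqrt M$, so $\sum_i\sigma_i\le M$. Since $\min\{\eta,\sigma_i^2\}\le\sqrt\eta\,\sigma_i$, the positive part $D$ of $B^*B-K^2B_P^*B_P$ satisfies
\begin{equation}\label{eq:dom}
B^*B\preceq K^2B_P^*B_P+D,\qquad\tr D\le\kappa .
\end{equation}

We have $\E_x|O\,T(x,\cdot)|^2=\tr(OB^*BO^*)$, and likewise for $B_P$. This proves (1).

For (2), \eqref{eq:dom} shows that the map $(KB_Pg,D^{1/2}g)\mapsto Bg$ is well defined and has norm at most one. Extend it by zero on the orthogonal complement of its domain. This gives $B=\Lambda B_P+\Lambda'D^{1/2}$ with $\|\Lambda\|\le K$ and $\|\Lambda'\|\le1$. The left side of (2) equals $\|B-\Lambda B_P\|_{\HS}^2$, which is at most $\tr D$.
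\end{proof}

\section{Tensor completion}\label{sec:completion}

\subsection{Proof of Theorem \ref{thm:walk}}\label{sec:sweep}

Let $E$ be a $\rho$-mixing list in $X\times Y$, and let $Z:E\to\cH$. For $F:X\times Y\to\cH$, define
\begin{equation}\label{eq:phi}
\Phi(F)=\|F\|_2^2-2\,\E_E\langle Z,F\rangle+\|Z\|_E^2=\|F-Z\|_E^2+\|F\|_2^2-\|F\|_E^2 .
\end{equation}
Fix an orthonormal basis of $\cH$, indexed by $\alpha$, and let $A_\alpha(x)$ be the rows of $A(x)$. After rescaling the factors, $\mu(F)\le u$ means that
\[
F_\alpha(x,y)=\langle A_\alpha(x),b(y)\rangle,\qquad\sum_\alpha|A_\alpha(x)|^2\le u,\qquad|b(y)|^2\le u
\]
for some vectors $A_\alpha(x)$ and $b(y)$. These conditions are linear in their Gram matrix. Hence $\mu$ is convex, and minimizing $\Phi+\rho\mu^2$ is a semidefinite program.

\begin{lemma}\label{lem:lift}
The minimizer $\hat F$ of $\Phi+\rho\mu^2$ takes its values in the span of the values of $Z$. For every $F$,
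\[
\|\hat F-F\|_2^2\le\|Z-F\|_E^2+2\rho\,\mu(F)^2 .
\]
\end{lemma}

\begin{proof}
Let $\Psi=\Phi+\rho\mu^2$. Since $\Psi-\|\cdot\|_2^2$ is convex, the minimizer is unique and
\[
\|\hat F-F\|_2^2\le\Psi(F)-\Psi(\hat F).
\]
By Lemma \ref{lem:square} and \eqref{eq:phi}, $\Psi(\hat F)\ge0$ and $\Psi(F)\le\|Z-F\|_E^2+2\rho\mu(F)^2$. Projecting the values of a function onto the span of the values of $Z$ does not increase $\Psi$, so the first claim follows from uniqueness.
\end{proof}

The coefficient of $\|Z-F\|_E^2$ is exactly one, which lets us iterate. Let $W_j$ be the list of walks $(x_j,\dots,x_t)$ in $G$, and put $\Omega_j=[n]^{j-1}\times W_j$. Then $\Omega_1$ is the walk hypergraph and $\Omega_t=[n]^t$. We construct functions $Z_j:\Omega_j\to\R$, starting from the observations $Z_1=Z$.

Regard $Z_j$ as a map from $W_j$ to $\cH=L^2([n]^{j-1})$. As a list in $[n]\times W_{j+1}$, $W_j$ has the form \eqref{eq:blow}. Lemma \ref{lem:lift} produces $\hat F:[n]\times W_{j+1}\to\cH$, which is a function $Z_{j+1}$ on $\Omega_{j+1}$. The estimate is $\hat T=Z_t$.

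To bound the error, take $F(x_j,y)=T(\cdot,x_j,y)$. Let $T(x_{\le j},y)=\langle a(x_{\le j}),b(y)\rangle$ attain the max-norm of $T^{\langle j\rangle}$. Then $F=Ab$ with $A(x_j)\xi=\langle a(\cdot,x_j),\xi\rangle$, and $\|A(x_j)\|_{\HS}^2=\E_{x_{<j}}|a(x_{\le j})|^2$. Hence $\mu(F)\le\|T\|_{\uf}$, and
\[
\|Z_{j+1}-T\|_{\Omega_{j+1}}^2\le\|Z_j-T\|_{\Omega_j}^2+2\rho\|T\|_{\uf}^2 .
\]
Summing over $1\le j<t$ gives \eqref{eq:walk}.

The large space $\cH$ is never stored. We maintain
\[
Z_j(x_{<j},y)=B_1(x_1)\cdots B_{j-1}(x_{j-1})\,z_j(y),\qquad\E_aB_i(a)^\top B_i(a)=I .
\]
The entries of the row vector $B_1(x_1)\cdots B_{j-1}(x_{j-1})$ are then orthonormal in $\cH$. By Lemma \ref{lem:lift}, the program can be solved in the coordinates $z_j(y)$. Its solution is a matrix $\hat F_\alpha(x_j,y)$ with rows $(\alpha,x_j)$ and columns $y$. Orthonormalizing the columns gives $\hat F(x_j,y)=B_j(x_j)z_{j+1}(y)$. The length of $z_{j+1}(y)$ is the rank of this matrix, which is at most $|W_{j+1}|\le|E|$. So every program has size $\poly(|E|)$, and $\hat T$ is a tensor train. \qed

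\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

We use Theorem \ref{thm:fast}, whose proof in Section \ref{sec:fastproof} does not depend on this section. The running time is checked in Section \ref{sec:time}. Put $\gamma=\eps/(7K^2t)$, and let $P^+$ be the spliced list with $\rho=\big(\gamma^2/(120M^2)\big)^3$.

For functions $f,g$ on $[N]$ with values in two Euclidean spaces, define
\[
\dist(f,g)^2=\|f\|_2^2+\|g\|_2^2-2\max_{\|Q\|\le1}\E_s\langle Qf(s),g(s)\rangle .
\]
This is the Bures distance between their Gram matrices. It has three properties that we need.
\begin{enumerate}
\item[(a)] The maximum is attained at the partial isometry $Q$ in the polar decomposition of $\E_s\,g(s)f(s)^*$. Expanding the square shows that $\|Qf-g\|_2\le\dist(f,g)$.
\item[(b)] If the two spaces coincide, taking $Q=I$ gives $\dist(f,g)\le\|f-g\|_2$.
\item[(c)] Let $A=\frac1N(\langle f(s),f(s')\rangle)_{s,s'}$, and define $B$ in the same way from $g$. Then
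\[
\dist(f,g)^2=\min\left\{\tr A+\tr B-2\tr W:\ \begin{pmatrix}A&W\\W^\top&B\end{pmatrix}\succeq0\right\}.
\]
Indeed, the block matrix is positive semidefinite exactly when $W=\frac1N(\langle Qf(s),g(s')\rangle)_{s,s'}$ for some $\|Q\|\le1$; see \cite[Section 1.3]{Bhatia}.
\end{enumerate}

Let $\cV=L^2([N])$ and $\cW=L^2([n])\otimes\cV$. Define
\begin{align*}
v_j(x)&=\big(T(x,p^s_{>j})\big)_{s\in[N]}\in\cV&&(x\in[n]^j,\ 0\le j\le t),\\
w_j(x)&=\big(v_j(x,a)\big)_{a\in[n]}\in\cW&&(x\in[n]^{j-1},\ 1\le j\le t).
\end{align*}
Thus $v_0$ is a single vector and $v_t(x)=T(x)\mathbf 1$. The algorithm learns to pass from $v_{j-1}(x)$ to $w_j(x)$ using the examples
\[
H_j(s)=v_{j-1}(p^s_{<j}),\qquad C_j(s)=w_j(p^s_{<j})\qquad(s\in[N]).
\]

\medskip\noindent\emph{Step 1: estimating the examples.}
With the maps of Definition \ref{def:splice},
\[
T(h_j(s,s',s''))=H_j(s)(s''),\qquad T(c_j(s,s',s''))=C_j(s)(\iota(s'),s'').
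\]
The unfoldings of these $2t$ order-three tensors come from unfoldings of $T$ by deleting and repeating rows and columns. So the tensors lie in $\cB_M$, and each is observed on a walk hypergraph. Apply Theorem \ref{thm:fast} to each with accuracy $\gamma$.

Average the estimate of $T\circ h_j$ over $s'$, and average that of $T\circ c_j$ over the fibers of $\iota$. These are orthogonal projections that fix the true tensors, so they do not increase the errors. Call the results $\hat H_j:[N]\to\cV$ and $\hat C_j:[N]\to\cW$. Put
\[
\tau_j=\|\hat H_j-H_j\|_2+\|\hat C_j-C_j\|_2,\qquad\tau^2=\frac1t\sum_j\tau_j^2 .
\]
The $2t$ parts of $P^+$ have equal size, so
\begin{equation}\label{eq:tau}
\tau\le2\|Z-T\|_{P^+}+2\gamma .
\end{equation}

\medskip\noindent\emph{Step 2: learning the inner products.}
Let $\Theta_t$ be the orthogonal projection of $\cV$ onto the constants. Over operators $\Theta_0,\dots,\Theta_{t-1}$ on $\cV$ with $0\preceq\Theta_j\preceq K^2I$, solve
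\begin{equation}\label{eq:sdp}
\min\ \frac1t\sum_{j=1}^t\Delta_j^2,\qquad
\Delta_j=\dist\big(\Theta_{j-1}^{1/2}\hat H_j,\ (I\otimes\Theta_j^{1/2})\hat C_j\big),
\end{equation}
to additive accuracy $\gamma^2$. The Gram matrices of the two arguments are linear in $\Theta_{j-1}$ and $\Theta_j$. By (c), this is a semidefinite program.

We exhibit a feasible point of small value. For $1\le j<t$, let $\pi_j$ be the average of the laws of $p^s_{\le j}$ and $(p^s_{<j},a)$, where $s\in[N]$ and $a\in[n]$ are independent and uniform. Let $\pi_0$ be the point mass on the empty prefix. Lemma \ref{lem:transfer}(2) gives maps $\Lambda_j:\cV\to L^2([n]^{t-j})$ with $\|\Lambda_j\|\le K$ and
\[
\E_{x\sim\pi_j}\|\Lambda_jv_j(x)-T(x,\cdot)\|_2^2\le\kappa\qquad(0\le j<t).
\]
Let $\Lambda_t:\cV\to\R$ be the mean, so that $\Lambda_tv_t(x)=T(x)$. Both $\Lambda_{j-1}H_j$ and $(I\otimes\Lambda_j)C_j$ are then within $\sqrt{2\kappa}$ of the function $s\mapsto T(p^s_{<j},\cdot)$.

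Take $\Theta_j=\Lambda_j^*\Lambda_j$. By (c), $\dist$ depends only on Gram matrices, so (b) gives
\[
\Delta_j\le\|\Lambda_{j-1}\hat H_j-(I\otimes\Lambda_j)\hat C_j\|_2\le K\tau_j+\sqrt{8\kappa}.
\]
From now on, $\Theta_j$ and $\Delta_j$ refer to the computed solution of \eqref{eq:sdp}. By comparison with the point just exhibited,
\begin{equation}\label{eq:Delta}
\frac1t\sum_j\Delta_j\le\Big(\frac1t\sum_j\Delta_j^2\Big)^{1/2}\le K\tau+\sqrt{8\kappa}+\gamma .
\end{equation}

\medskip\noindent\emph{Step 3: the estimate.}
Let $Q_j:\cV\to\cW$ be the map in (a) for the pair defining $\Delta_j$. Define $u_j:[n]^j\to\cV$ and $\hat T$ by
\begin{equation}\label{eq:output}
u_0=\Theta_0^{1/2}\,\E_s\hat H_1(s),\qquad
\big(u_j(x,a)\big)_{a\in[n]}=Q_ju_{j-1}(x),\qquad
\hat T(x)=\langle u_t(x),\mathbf 1\rangle .
\end{equation}

\medskip\noindent\emph{Error analysis.}
For $x\in[n]^{j-1}$, consider the residual
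\[
\omega_j(x)=Q_j\Theta_{j-1}^{1/2}v_{j-1}(x)-(I\otimes\Theta_j^{1/2})w_j(x).
\]
By (a), its root mean square over the prefixes $p^s_{<j}$ is at most $\Delta_j+K\tau_j$.

Let $\pi'$ and $\pi''$ be the laws of $p^s_{\ge j}$ and $(a,p^s_{>j})$, and let $\pi$ be their average. Then $\omega_j(x)=O\,T(x,\cdot)$ for a linear map $O$ on $L^2(\pi)$ with
\[
|Of|\le K\|f\|_{L^2(\pi')}+K\|f\|_{L^2(\pi'')}\le2K\|f\|_{L^2(\pi)} .
\]
Lemma \ref{lem:transfer}(1) holds for every $O$, including one that depends on the data. It gives
\begin{equation}\label{eq:res}
\|\omega_j\|_2\le K(\Delta_j+K\tau_j)+2K\sqrt\kappa .
\end{equation}

Put $e_j=\|u_j-\Theta_j^{1/2}v_j\|_2$. Since $H_1(s)=v_0$ for all $s$, we have $e_0\le K\tau_1\le Kt\tau$. Moreover,
\[
\big(u_j(x,a)-\Theta_j^{1/2}v_j(x,a)\big)_{a\in[n]}=Q_j\big(u_{j-1}(x)-\Theta_{j-1}^{1/2}v_{j-1}(x)\big)+\omega_j(x).
\]
As $\|Q_j\|\le1$, this implies $e_j\le e_{j-1}+\|\omega_j\|_2$. Finally, $\Theta_t^{1/2}v_t(x)=T(x)\mathbf 1$, so $\|\hat T-T\|_2\le e_t$. Summing \eqref{eq:res} and using \eqref{eq:Delta}, we obtain
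\[
\|\hat T-T\|_2\le3K^2t\tau+(2+\sqrt8)Kt\sqrt\kappa+Kt\gamma .
\]
By \eqref{eq:tau}, this is at most $6K^2t\|Z-T\|_{P^+}+5Kt\sqrt\kappa+7K^2t\gamma$, which is \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:nogap}}

Let $S\in\mathcal C$ and $\delta=\|S\|_P$. Both $S$ and $0$ are within $\delta$ of the data $Z=0$, so both are within $K\delta+\zeta$ of $\mathcal R(0,\delta)$. Hence
\[
\|S\|_2^2\le8K^2\|S\|_P^2+8\zeta^2 .
\]
Repeat the whole list until it has at least $n$ points. Then append fewer than $n$ arbitrary points to make its length a multiple of $n$. This at most halves $\|S\|_P^2$. By Lemma \ref{lem:norm}, $\mathcal C$ is closed under slice averages and is contained in $\cB_{\sqrt r}$. So the new list is $(4K,8\zeta^2)$-stable for every $T\in\mathcal C$. Apply Theorem \ref{thm:main} with $\eps=\zeta$ and $\kappa\le8r\zeta^2$. \qed

\subsection{Proof of Theorem \ref{thm:sample}}

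Put $\eta=M^{-2}(\eps/10t)^4$, so that $5t(M\sqrt\eta)^{1/2}=\eps/2$. All three classes lie in $\cB_M$. By Theorem \ref{thm:main} with accuracy $\eps/2$, it suffices to find a list $P$ of the stated size that is $(1,\eta)$-stable for the whole class. We then take $E=P^+$.

Use expanders with $\rho=\eta/(4tM^2)$, of degree $d=(Mt/\eps)^{O(1)}$. By Lemmas \ref{lem:lists} and \ref{lem:norm}(3), the doubling list proves (2).

For (1) and (3), take $P=\Star(G,\Gamma)$. For a slice average $S$ and $u\in[n]$, define a tensor on $[d]^t$ by $S_u(g)=S(u[g_1],\dots,u[g_t])$. Lemma \ref{lem:lists} gives $\|S\|_2^2\le\E_u\|S_u\|_2^2+\eta/2$, while $\|S\|_P^2=\E_u\|S_u\|_\Gamma^2$. It therefore suffices to have
\begin{equation}\label{eq:gadget}
\|S_u\|_2^2\le\|S_u\|_\Gamma^2+\eta/2 .
\end{equation}

In case (1), $S_u$ has TT rank at most $r$ and entries in $[-1,1]$. Its entries are polynomials of degree $t$ in at most $dtr^2$ parameters. By Warren's bound on sign patterns \cite{GJ}, the sets $\{g:S_u(g)^2>\theta\}$, over all such tensors and all $\theta$, have VC dimension $V=O(dtr^2\log t)$.

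Let $\Gamma$ consist of $O(V\eta^{-2}\log(V/\eta))$ independent uniform points. With probability at least $0.99$, it estimates the measures of all these sets within $\eta/2$ \cite{VC}. Integrating over $\theta\in[0,1]$ gives \eqref{eq:gadget} for all such tensors. This property of $\Gamma$ does not involve $n$. For rational $\eta$ it is a first-order sentence over the reals, hence decidable, so a finite search also finds $\Gamma$.

In case (3), call $\prod_if_i(g_i)$ a \emph{bounded product} if $|f_i|\le1$ for all $i$. Gopalan, Kane and Meka \cite[Theorem 1.1]{GKM} construct an explicit list $\Gamma$ in $[d]^t$ that estimates the mean of every bounded product within $\xi$, with
\[
\log|\Gamma|=O\big(\log(dt/\xi)\,(\log\log(dt/\xi))^2\big).
\]
If $S$ is a slice of $T$, then $S_u(g)=M\sum_l\prod_iU^{(i)}_{g_i,l}$, where each $U^{(i)}$ has $d$ rows of norm at most one. By Cauchy--Schwarz,
\[
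\sum_l\prod_i\max_a|U^{(i)}_{a,l}|\le\sum_l\Big(\sum_a(U^{(1)}_{a,l})^2\Big)^{1/2}\Big(\sum_a(U^{(2)}_{a,l})^2\Big)^{1/2}\le d .
\]
So $S_u$ is a combination of bounded products with total absolute weight at most $dM$. The same then holds for slice averages, and $S_u^2$ has total weight at most $d^2M^2$. Taking $\xi=\eta/(2d^2M^2)$ gives \eqref{eq:gadget}. \qed

\section{Algorithms with nearly linear running time}\label{sec:fast}

\subsection{Proof of Theorem \ref{thm:fast}}\label{sec:fastproof}

In the setting of \eqref{eq:phi}, regard $F$ as the kernel of an operator from $L^2(Y)$ to $L^2(X)\otimes\cH$. Its Hilbert--Schmidt norm is $\|F\|_2$, and
\[
\|F\|_*=\min_{F=Ab}\big(\E\|A\|_{\HS}^2\big)^{1/2}\big(\E|b|^2\big)^{1/2}\le\mu(F).
\]
For bounded data, we can use this norm in place of $\mu$.

\begin{lemma}\label{lem:nuclear}
Suppose that $|Z|\le1$ on $E$, and let $\hat F$ minimize $\Phi$ subject to $\|\hat F\|_*\le M$. Then $\hat F$ takes its values in the span of the values of $Z$. For every $F$ with $\mu(F)\le M$,
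\[
\|\hat F-F\|_2^2\le\|Z-F\|_E^2+10M^2\rho^{1/3}.
\]
\end{lemma}

\begin{proof}
The first claim follows by projection, as in Lemma \ref{lem:lift}. Strong convexity gives $\|\hat F-F\|_2^2\le\Phi(F)-\Phi(\hat F)$, and Lemma \ref{lem:square} gives $\Phi(F)\le\|Z-F\|_E^2+\rho M^2$. It remains to prove that $\Phi(\hat F)\ge-9M^2\rho^{1/3}$.

Write $\hat F=Ab$ with $\E\|A\|_{\HS}^2\le M$ and $\E|b|^2\le M$. Put $\ell=\rho^{-2/3}$, and let
\[
X_0=\{x:\|A(x)\|_{\HS}^2\le\ell M\},\qquad Y_0=\{y:|b(y)|^2\le\ell M\},\qquad F_0=\hat F\,\mathbf 1_{X_0\times Y_0}.
\]
The truncated factors have fourth moments at most $\ell M^2$. So Lemma \ref{lem:square} and \eqref{eq:phi} give $\Phi(F_0)\ge-\rho\ell M^2$.

Next, $\E\big[\|A\|_{\HS}\mathbf 1_{x\notin X_0}\big]\le\sqrt{M/\ell}$, and similarly for $b$. By the scalar case of \eqref{eq:eml},
\[
\E_E|\hat F-F_0|\le\E_E\big[\|A(x)\|_{\HS}|b(y)|\,(\mathbf 1_{x\notin X_0}+\mathbf 1_{y\notin Y_0})\big]\le2M\ell^{-1/2}+2\rho M .
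\]
Since $\|\hat F\|_2\ge\|F_0\|_2$ and $|Z|\le1$, we conclude that
\[
\Phi(\hat F)\ge\Phi(F_0)-2\,\E_E|\hat F-F_0|\ge-\rho\ell M^2-4M\ell^{-1/2}-4\rho M\ge-9M^2\rho^{1/3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fw}
In Lemma \ref{lem:nuclear}, let $0<\gamma\le1$ and $R=\lceil32M^2/\gamma^2\rceil$. A sum of $R$ rank-one kernels within $\gamma$ of $\hat F$ in $\|\cdot\|_2$ can be computed in time $\tilde O(|E|)\poly(\dim\cH,M,1/\gamma)$.
\end{lemma}

\begin{proof}
We use the Frank--Wolfe method; see \cite{Jaggi}. Let $\mathcal Z$ be the operator defined by $\langle\mathcal Z,F\rangle_{\HS}=\E_E\langle Z,F\rangle$. Since $E$ has uniform marginals and $|Z|\le1$, we have $\|\mathcal Z\|\le1$. This operator and its adjoint can be applied in time $O(|E|\dim\cH)$.

Start from $F_0=0$ and put $\xi=\gamma^2/(4M)$. Given $F_k$, find unit vectors $a,b$ with
\begin{equation}\label{eq:oracle}
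\langle a,(\mathcal Z-F_k)b\rangle\ge\|\mathcal Z-F_k\|-\xi .
\end{equation}
Set $F_{k+1}=(1-\sigma)F_k+\sigma M\,ab^*$, where $\sigma=2/(k+2)$.

The gradient of $\Phi$ at $F_k$ is $2(F_k-\mathcal Z)$, and the feasible set has diameter at most $2M$. By convexity, the gaps $g_k=\Phi(F_k)-\Phi(\hat F)$ satisfy
\[
g_{k+1}\le(1-\sigma)g_k+2M\xi\sigma+4M^2\sigma^2 .
\]
Induction gives $g_k\le2M\xi+16M^2/(k+2)$ for $k\ge1$. Hence $\|F_R-\hat F\|_2^2\le g_R\le\gamma^2$.

Since $\|\mathcal Z-F_k\|\le2M$, the power method from a random start achieves \eqref{eq:oracle} in $\poly(M/\xi)\log(2|Y|/\beta)$ iterations, with failure probability at most $\beta$ \cite{KW}. For the deterministic version, note that some normalized coordinate vector has inner product at least $|Y|^{-1/2}$, in absolute value, with a top right singular vector. We can run the method from each of them and keep the best result.
\end{proof}

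Now run the sweep of Section \ref{sec:sweep} with two changes. Before step $j$, project every value of $Z_j:W_j\to\cH$ onto the unit ball. This only rescales $z_j(y)$. It does not increase the error, because $\|T(\cdot,y)\|_2\le1$. Then apply Lemma \ref{lem:fw} with $\gamma=\eps/(2t)$, working in the coordinates $z_j$. These have length at most $R=O(t^2M^2/\eps^2)$ at every step, which gives the stated time and bond dimension.

The errors $e_j=\|Z_j-T\|_{\Omega_j}$ satisfy $e_{j+1}\le(e_j^2+10M^2\rho^{1/3})^{1/2}+\gamma$. For $c\ge0$, the map $e\mapsto(e^2+c)^{1/2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Therefore
\[
e_t\le\big(e_1^2+10tM^2\rho^{1/3}\big)^{1/2}+t\gamma\le\|Z-T\|_E+\eps .
\]
This proves Theorem \ref{thm:fast}. \qed

\subsection{Running time in Theorem \ref{thm:main}}\label{sec:time}

Step 1 makes $2t$ calls to Theorem \ref{thm:fast}, each on $Nd^2$ entries. It returns $\hat H_j$ and $\hat C_j$ as tensor trains of bond dimension $R=\poly(t,K,M,1/\eps)$.

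Their last factors give, for each $j<t$, a subspace $\cV_j\subseteq\cV$ of dimension at most $2R$. It contains all the vectors $\hat H_{j+1}(s)$ and, for $j\ge1$, all the vectors $\hat C_j(s)(a,\cdot)$. Compressing $\Theta_j$ to $\cV_j$ preserves the constraints and the objective of \eqref{eq:sdp}, so we take $\Theta_j$ supported on $\cV_j$. Let $\cV_t$ be the space of constants.

As functions of $s$, all coordinates of $\hat H_j$ and $\hat C_j$ lie in a subspace of dimension at most $2R$, given by the first factors. The Gram matrices in (c) are supported on this subspace. Orthonormal bases for all these spaces, and the coefficients of \eqref{eq:sdp} in those bases, can be computed in time $tN\poly(R)$. The program then has $O(t)$ blocks of size $O(R)$, independent of $N$.

Finally, $Q_j$ maps $\cV_{j-1}$ into $L^2([n])\otimes\cV_j$. It is the polar factor of a matrix of size at most $2Rn\times2R$, and is found in time $N\poly(R)$. Thus \eqref{eq:output} is a tensor train of bond dimension at most $2R$.

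\section{Discussion}\label{sec:discussion}

The expander-walk pattern of \cite{HZ} admits efficient completion at the optimal rate. This is consistent with \cite{BM}: walks share long runs of indices, which sparse uniform samples rarely do. Splicing adds this kind of overlap to any stable pattern. We have not analyzed the coordinate descent method of \cite{HZ}, nor settled the complexity of computing the max-quasinorm itself.

Our results have several limitations. The polynomials in Theorems \ref{thm:main} and \ref{thm:sample} have large degree, and we have not tried to optimize them. In particular, we do not know whether efficient completion from a fixed pattern is possible with a sample size linear in $r$. Splicing amplifies observation errors by a factor of order $t$, while the full walk pattern does not amplify them. The estimate is a tensor train even when $T$ has low CP rank.

Finally, it would be valuable to have fully explicit stable lists of polynomial size for bounded CP rank. The connection with branching programs concerns TT rank and does not directly apply there. By Theorem \ref{thm:main}, any such list would come with a fast algorithm.

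\appendix

\section{Proof of Proposition \ref{prop:sharp}}

Let $G$ be the tensor product of the complete graph $K_q$ with a $\rho$-expander from Section \ref{sec:construction}. Normalized eigenvalues multiply, and those of $K_q$ are $1$ and $-1/(q-1)$. So $G$ is a $\rho$-expander whose degree depends only on $q$.

Let $c(v)\in[q]$ be the first coordinate of a vertex $v$. Set $T(x)=1$ if $c(x_j)=c(x_{j+1})$ for some $j$, and $T(x)=0$ otherwise. Adjacent vertices have different values of $c$, so $T$ vanishes on all walks.

For each $1\le j<t$, there are $0/1$ functions $f$ and $g$ with
\[
T(x)=1-f(x_{\le j})g(x_{>j})+f(x_{\le j})g(x_{>j})\,\langle e_{c(x_j)},e_{c(x_{j+1})}\rangle ,
\]
where $e_1,\dots,e_q$ is the standard basis of $\R^q$. Each term has max-norm at most one as a matrix in $(x_{\le j},x_{>j})$. Hence $\|T\|_{\uf}\le3$. Since $t-1\le q$,
\[
\|T\|_2^2=1-\Big(1-\frac1q\Big)^{t-1}\ge\frac{t-1}{2q}\ge\frac{(t-1)\rho}{4}\ge\frac{(t-1)\rho}{36}\,\|T\|_{\uf}^2 .
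\]
The tensors $T$ and $-T$ give the same observations, and any estimate is at distance at least $\|T\|_2$ from one of them. \qed

\end{document}
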